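# Rotational Equivariance below Two Dimensions per Factor: A Sharp Small-Radius Trade-off for Non-Cyclic Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-Dependent Rotational Equivariance for Disentanglement (CD-RED) encodes $m$ style factors in $2m+1$ feature dimensions with zero equivariance loss. We determine the cost of removing $n$ of these dimensions, for every $n\le m$. We work with non-cyclic Gaussian latents, Gaussian shifts of scale $\sigma\le1$, and encoders that respond to every latent direction with gain at least $\omega$, where $\omega$ is small. In this setting, every encoder with any orthogonal prediction head has normalized loss at least $(\tfrac13-o(1))\,n(n-1)\,\omega^4$. An explicit encoder matches this bound up to a factor $1+2n\sigma^2+o(1)$, so the constant $\tfrac13$ is optimal for small shifts. In particular, $m+1$ dimensions suffice for a loss of order $\omega^4$, and no dimension below $2m$ improves on that order. We also determine when cluster dependence helps. For $n\ge2$ and clusters of radius $O(\omega)$ around fixed centers, one head shared by all clusters attains order $\omega^4$ exactly when the centers span at most $2(m-n)+1$ dimensions. Otherwise its optimal loss has order $\omega^2$.

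## 1 Introduction

Equivariant self-supervised learning asks that a data augmentation move the features in a predictable way. For features on a hypersphere, the natural motions are orthogonal maps (Shakerinava et al., 2022; Gupta et al., 2023). Assigning separate rotation planes to separate factors connects this objective to disentanglement (Cohen & Welling, 2014; Higgins et al., 2018; Quessard et al., 2020).

CD-RED (Anonymous, n.d.) gives each of $m$ style factors a circle of small radius and attaches these circles to each cluster by a Householder reflection. Its equivariance loss can reach zero. Two premises guide the design: every factor needs two dimensions, and every cluster needs its own rotation system. Its experiments accordingly use $d=2m+1$ dimensions.

The first premise has a classical explanation. Exact equivariance to $m$ translations calls for $m$ independent commuting generators, and $\mathfrak{so}(d)$ contains at most $\lfloor d/2\rfloor$ (see Liu et al., 2025). Training, however, only makes the loss small. The rank argument does not say how small the loss can be when $d<2m$, or whether the second premise matters there.

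We answer both questions for non-cyclic Gaussian latents under Gaussian shifts, in the small-radius regime. Write $d=2m+1-n$, and let $\omega$ be the gain of the encoder (Definition 1). Our contributions are the following:

- **A construction** in every dimension $m+1\le d\le 2m$, with loss at most $(1+o(1))(1+2n\sigma^2)\,n(n-1)\omega^4/3$ and an exact readout of the latents on $(-\pi,\pi)^m$.
- **A lower bound** of $(1-o(1))\,n(n-1)\omega^4/3$, uniform in $m$. It assumes no smoothness of the encoder and no group structure on the head.
- **A threshold for cluster dependence.** For $d<2m$ and clusters of radius $O(\omega)$ around fixed centers, sharing one head raises the optimal loss from order $\omega^4$ to order $\omega^2$ precisely when the centers span more than $d-n$ dimensions.

## 2 Preliminary and Related Work

Each sample has a content label $c$ in a finite set $\mathcal C$ and a style latent $z\sim\mathcal N(0,I_m)$. An augmentation keeps $c$ and replaces $z$ by $z+t$, where $t\sim\mathcal N(0,\sigma^2I_m)$ is independent of $z$ and $0<\sigma\le1$.

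Within one cluster, rendering followed by feature extraction is a measurable map $f:\mathbb R^m\to\mathbb S^{d-1}$, which we call the **encoder**. A **head** is any measurable map $R:\mathbb R^m\to O(d)$. Throughout,
$$d=2m+1-n,\qquad 1\le n\le m .$$

**Non-collapse.** A constant encoder is trivially equivariant, so a lower bound must exclude collapse. The radius and angle penalties of CD-RED presuppose one plane per factor. We use a condition that makes sense without such planes.

**Definition 1** (Gain). *Let $J=\mathbb E[f(z)z^\top]$ be the least-squares coefficient matrix of the features on the latents. The encoder has gain at least $\omega>0$ if $|Jx|\ge\omega|x|$ for all $x\in\mathbb R^m$.*

Bessel's inequality forces $\omega\le1$. A CD-RED encoder with plane radius $\varrho$ and angles $\vartheta z_j$ has gain $\varrho\vartheta e^{-\vartheta^2/2}$. At a fixed slope $\vartheta$, the gain is therefore proportional to the radius.

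**Equivariance loss.** We normalize by the feature scale, as in Eq. (11) of the CD-RED paper, and also by the shift scale:
$$\mathcal L(f,R)=\frac{\mathbb E\,|f(z+t)-R(t)f(z)|^2}{\sigma^2\omega^2}.\tag{1}$$
For comparison, the identity head has $\mathcal L\approx m$ on a nearly linear encoder with $J^\top J=\omega^2I$.

**Shared and cluster-dependent heads.** CARE (Gupta et al., 2023) associates one orthogonal map with each augmentation, for all inputs. CD-RED conjugates a block-diagonal head by a different reflection in each cluster. Our main lower bound concerns a single cluster, so it applies to both designs.

**Dimension bounds.** The closest bound we know in machine learning is that of Liu et al. (2025): exact rotary position embeddings of $m$ coordinates require $d\ge2m$. Its geometric counterpart is that a flat $m$-manifold has no smooth isometric immersion in $\mathbb S^{d-1}$ when $d<2m$. This follows from a lemma of Otsuki (1953), in a line of work by Tompkins (1939) and Chern & Kuiper (1952). These results concern exact structures, and neither gives the least attainable loss.

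## 3 Merging Rotation Planes

We replace $n$ of the circles by a single $n$-sphere, whose pole also serves as the rotation center. Near the pole, rotations of that sphere approximate translations. This is the classical contraction of İnönü & Wigner (1953). Reaching the optimal constant requires a suitable chart and rotation speed.

### 3.1 Encoder and head

Write $z=(z',z_{n+1},\dots,z_m)$ with $z'\in\mathbb R^n$, and split $t$ likewise. On $\mathbb Re_0\oplus\mathbb R^n$, define
$$A(x)=xe_0^\top-e_0x^\top,\qquad g(x)=\exp(A(x))e_0=\cos|x|\,e_0+\operatorname{sinc}|x|\;x ,$$
where $\operatorname{sinc}r=\sin r/r$. Set
$$\rho=\sqrt{1-e(m-n)\omega^2},\qquad \kappa=\frac{\omega}{\rho(1-n\omega^2)},\qquad \gamma=\frac{\tan(\kappa\sqrt{n-1})}{\kappa\sqrt{n-1}},$$
with $\gamma=1$ when $n=1$.

Following CD-RED, let $H_c$ be the Householder reflection exchanging $e_0$ with a prescribed unit center $r_c$, or the identity if they coincide. Then put
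$$f_c(z)=H_c\Big(\rho\,g(\kappa z'),\ \big(\sqrt e\,\omega\cos z_j,\ \sqrt e\,\omega\sin z_j\big)_{j>n}\Big),\tag{2}$$
$$R_c(t)=H_c\operatorname{diag}\Big(\exp A(\gamma\kappa t'),\ \operatorname{Rot}(t_{n+1}),\dots,\operatorname{Rot}(t_m)\Big)H_c,\tag{3}$$
where $\operatorname{Rot}(\theta)\in SO(2)$ is the rotation by $\theta$. The encoder has unit norm and uses $(n+1)+2(m-n)=d$ coordinates.

### 3.2 Readout

To recover the latents, undo $H_c$, invert $g$ on the first block, and apply $\operatorname{atan2}$ on each remaining plane. The map $g$ is injective on $\{|x|<\pi\}$. When $\kappa\sqrt n\le1$, the readout therefore returns $z$ exactly on $(-\pi,\pi)^m$.

The head does not act on the first $n$ factors through separate subspaces. These factors become separate coordinates after the readout.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 The cost of removing dimensions

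**Proposition 1** (Construction). *There are absolute constants $c_0,C>0$ such that the following holds whenever $m\omega^2\le c_0$. For any center $r_c$, the encoder (2) has gain at least $\omega$, satisfies $\mathbb E|f_c-r_c|^2\le Cm\omega^2$, and admits the readout of Section 3.2. With the head (3),*
$$\mathcal L(f_c,R_c)\le(1+Cm\omega^2)\,(1+2n\sigma^2)\,\frac{n(n-1)}{3}\,\omega^4 .$$

Removing the first dimension costs nothing. Taking $n=m$ nearly halves the feature dimension, and the cluster centers can still be chosen freely.

**Proposition 2** (Lower Bound). *There is an absolute constant $C$ such that, for $2\le n\le m$, every encoder of gain at least $\omega$ and every head satisfy*
$$\mathcal L(f,R)\ge\Big(1-C\omega\sqrt{n\log(e/\omega)}\Big)\,\frac{n(n-1)}{3}\,\omega^4 .$$

The obstruction is curvature. Equivariance to translations asks the feature manifold to be flat, while the ambient sphere contributes curvature $1$ to every tangent plane. The manifold can cancel some of this by bending in its $m-n$ normal directions. We show that $\binom n2$ planes, orthogonal as bivectors, always retain their curvature. Each costs $\tfrac23\omega^4$.

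Together, the two propositions give
$$\inf_{f,R}\mathcal L=\Big(\frac13+o(1)\Big)(2m+1-d)(2m-d)\,\omega^4\tag{4}$$
as $m\omega^2\log(e/\omega)\to0$ and $n\sigma^2\to0$. The infimum is over encoders of gain at least $\omega$, and $m$ and $n$ may grow. If the second limit is replaced by $n\sigma^2\le1$, the bounds agree within a factor $3+o(1)$.

For example, with $m=10$ and $\omega=0.05$, going from $21$ to $11$ dimensions has leading term $1.9\times10^{-4}$.

### 4.2 When cluster dependence helps

Fix $m,n,\sigma$ and unit centers $(r_c)_{c\in\mathcal C}$ spanning a subspace of dimension $q$. Let $\mathcal L^{\rm sh}_K(\omega)$ be the infimum of $|\mathcal C|^{-1}\sum_c\mathcal L(f_c,R)$ over a single shared head $R$ and encoders $f_c$ that have gain at least $\omega$ and satisfy $\mathbb E|f_c-r_c|^2\le K^2\omega^2$.

**Proposition 3** (Threshold for a Shared Head). *For every sufficiently large fixed $K$, and all sufficiently small $\omega$,*
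$$\mathcal L^{\rm sh}_K(\omega)=\begin{cases}0,& n=1,\\ \Theta(\omega^4),& n\ge2\text{ and }q\le d-n,\\ \Theta(\omega^2),& n\ge2\text{ and }q>d-n.\end{cases}$$
*The constants depend on $m,\sigma,K$ and the centers.*

Suppose the centers are spread widely enough to span $\mathbb R^d$. Then cluster dependence lowers the optimal loss by a factor of order $\omega^{-2}$ in every dimension $m<d<2m$. At $d=m+1$, two non-collinear centers already produce this gap.

At $d=2m$ the gap disappears, and a shared head is exact for arbitrary centers. This uses short arcs of large circles. It does not contradict the parallel clusters reported in Figure 1 of the CD-RED paper, where the factor completes a full turn.

## 5 Additional Related Work

**Non-commuting generators.** Ostmeier et al. (2024) and van de Geijn et al. (2025) study rotary embeddings that give up exact translation equivariance. Our lower bound covers heads of this kind, along with every other orthogonal head.

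**Flat latents on curved feature spaces.** Zhang et al. (2026) show that the mismatch between a flat latent space and a spherical embedding makes the variability of positive pairs input-dependent. We quantify a different consequence of this mismatch. The chart $g$ is the azimuthal equidistant projection, which Milnor (1969) showed to be optimal for scale distortion on a spherical cap.

**Submanifolds of low codimension.** Otsuki's lemma yields one plane of nonnegative extrinsic curvature; see Dajczer & Tojeiro (2019). Lemma 2 iterates its classical minimization argument to obtain the sharp number of planes. Onti & Vlachos (2017) prove integral curvature bounds in low codimension, with constants obtained by compactness. The proof of Proposition 3 borrows the idea of Chern & Kuiper (1952) that low codimension limits the number of directions in which curvature can vanish.

## 6 Conclusion

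For non-cyclic Gaussian latents at small radius, two dimensions per factor are needed only to make the loss exactly zero. Equation (4) gives the price of each smaller dimension down to $m+1$ under small shifts. Proposition 3 identifies when a separate head for each cluster improves the order of the loss.

These results concern the population loss, and we make no claim about what training finds. Cyclic factors, and the exact constant when $n\sigma^2$ is not small, remain open.

## References

- Anonymous. Self-supervised disentanglement via cluster-dependent rotational equivariance. Manuscript, n.d.
- S.-S. Chern and N. Kuiper. Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. *Ann. of Math.*, 1952.
- T. Cohen and M. Welling. Learning the irreducible representations of commutative Lie groups. *ICML*, 2014.
- M. Dajczer and R. Tojeiro. *Submanifold Theory: Beyond an Introduction*. Springer, 2019.
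- S. Gupta, J. Robinson, D. Lim, S. Villar and S. Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. arXiv:2306.13924, 2023.
- I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.
- E. İnönü and E. Wigner. On the contraction of groups and their representations. *PNAS*, 1953.
- H. Liu et al. Rethinking RoPE: A mathematical blueprint for N-dimensional rotary positional embedding. arXiv:2504.06308, 2025.
- J. Milnor. A problem in cartography. *Amer. Math. Monthly*, 1969.
- C.-R. Onti and T. Vlachos. Topological obstructions for submanifolds in low codimension. arXiv:1701.05025, 2017.
- S. Ostmeier et al. LieRE: Lie rotational positional encodings. arXiv:2406.10322, 2024.
- T. Otsuki. On the existence of solutions of a system of quadratic equations and its geometrical application. *Proc. Japan Acad.*, 1953.
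- R. Quessard, T. Barrett and W. Clements. Learning disentangled representations and group structure of dynamical environments. *NeurIPS*, 2020.
- M. Shakerinava, A. K. Mondal and S. Ravanbakhsh. Structuring representations using group invariants. *NeurIPS*, 2022.
- C. Tompkins. Isometric embedding of flat manifolds in Euclidean space. *Duke Math. J.*, 1939.
- C. van de Geijn et al. A circular argument: Does RoPE need to be equivariant for vision? arXiv:2511.08368, 2025.
- Y. Zhang et al. Self-supervised learning from structural invariance. arXiv:2602.02381, 2026.

## A Proofs and Remarks

### A.1 Preliminary

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a possibly vector-valued tensor. Outside Remark 2 and Section A.4, the constants in $C$, $\lesssim$ and $O(\cdot)$ are absolute.

For an encoder and a head, put
$$F(t)=\mathbb E_zf(z+t),\qquad \delta(t)^2=\mathbb E_z|f(z+t)-R(t)f(z)|^2,\qquad \varepsilon^2=\sigma^{-2}\,\mathbb E\,\delta(t)^2 .$$
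Thus $|F|\le1$, $\delta\le2$ and $\mathcal L=\varepsilon^2/\omega^2$. Subscripts on $F$ denote derivatives. Write $a=F(0)$, $J_i=F_i(0)$ and $B_{ij}=F_{ij}(0)$.

**Lemma 1** (Smoothing). *The map $F$ is smooth with bounded derivatives, and its Jacobian at $0$ is the matrix $J$ of Definition 1. For $\alpha\in\{\emptyset,i,ij\}$, let $D_\alpha(t)=R(t)^\top F_\alpha(t)-F_\alpha(0)$. Then*
$$|D_\emptyset|\le\delta,\qquad |(D_i)_i|\le\delta,\qquad |(D_{ij})_{ij}|\le\sqrt2\,\delta,\tag{5}$$
$$\langle F_\alpha(t),F_{\alpha'}(t)\rangle=\langle F_\alpha(0)+D_\alpha(t),\,F_{\alpha'}(0)+D_{\alpha'}(t)\rangle .\tag{6}$$

*Proof.* Differentiating the Gaussian density gives $F_i(t)=\mathbb E_z[f(z+t)z_i]$ and $F_{ij}(t)=\mathbb E_z[f(z+t)(z_iz_j-I_{ij})]$, and similarly at higher orders. Hence the $D_\alpha$ are Hermite coefficients of $z\mapsto R(t)^\top f(z+t)-f(z)$, and (5) is Bessel's inequality. Identity (6) holds because $R(t)$ is orthogonal. ∎

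**Lemma 2** (Many Planes). *Let $n\ge2$, and let $\beta:\mathbb R^m\times\mathbb R^m\to\mathbb R^{m-n}$ be symmetric and bilinear. There are orthonormal vectors $x_1,\dots,x_{n-1}$ and, for each $i$, a set of $n-i$ orthonormal vectors $y\perp x_1,\dots,x_i$, such that each of the $N=\binom n2$ resulting pairs $(x,y)=(x_i,y)$ satisfies*
$$\langle\beta(x,x),\beta(y,y)\rangle-|\beta(x,y)|^2\ge0 .$$
*The $N$ matrices $\Omega=xy^\top-yx^\top$ are mutually orthogonal.*

*Proof.* Let $x=x_i$ minimize $|\beta(x,x)|^2$ among unit vectors orthogonal to $x_1,\dots,x_{i-1}$. The space
$$\{y\perp x_1,\dots,x_i:\ \beta(x,y)=0\}$$
has dimension at least $(m-i)-(m-n)=n-i$. Choose $n-i$ orthonormal vectors in it.

For such a $y$, put $w=x\cos\theta+y\sin\theta$. Then
$$\beta(w,w)=\beta(x,x)+\sin^2\theta\,\big(\beta(y,y)-\beta(x,x)\big).$$
Minimality at $\theta=0$ gives $\langle\beta(x,x),\beta(y,y)\rangle\ge|\beta(x,x)|^2\ge0$, which proves the inequality.

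Two pairs from the same stage have orthogonal $y$'s, and $x_i$ is orthogonal to both vectors of every later pair. In either case the corresponding matrices are orthogonal. ∎

Given the pairs of Lemma 2, define
$$T_{ijkl}=\frac14\sum_{\Omega}(\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk}),\qquad \mathcal K(\beta,\beta')=\sum_{ijkl}T_{ijkl}\langle\beta_{ij},\beta'_{kl}\rangle$$
for symmetric forms $\beta,\beta'$ with values in any Euclidean space. The tensor $T$ is symmetric in $i,j$, and expanding gives
$$\mathcal K(\beta,\beta')=\sum_{(x,y)}\Big[\tfrac12\langle\beta(x,x),\beta'(y,y)\rangle+\tfrac12\langle\beta(y,y),\beta'(x,x)\rangle-\langle\beta(x,y),\beta'(x,y)\rangle\Big].\tag{7}$$

**Lemma 3** (Test Tensor).

1. *$|T|^2=3N/4$, and $|\mathcal K(\beta,\beta')|\le|T||\beta||\beta'|$.*
2. *The contraction of $T$ with any tensor symmetric in $j,k,l$ vanishes.*
3. *$\mathcal K(I,I)=N$, and $|\mathcal K(I,\Gamma)|\le n^{3/2}|\Gamma|$ for every symmetric matrix $\Gamma$.*

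*Proof.* (1) For $\Omega=xy^\top-yx^\top$ and skew $\Omega'$, we have $\Omega\Omega'\Omega=-\tfrac12\langle\Omega,\Omega'\rangle\Omega$. The summands of $T$ indexed by $\Omega$ and $\Omega'$ therefore have inner product
$$\tfrac18\big(\langle\Omega,\Omega'\rangle^2+\operatorname{tr}(\Omega\Omega'\Omega\Omega')\big)=\tfrac3{16}\langle\Omega,\Omega'\rangle^2 .$$
This equals $3/4$ when $\Omega=\Omega'$ and $0$ otherwise. The second assertion is Cauchy–Schwarz.

(2) Each term of $T$ is antisymmetric in $j,l$ or in $j,k$.

(3) By (7), $\mathcal K(I,\Gamma)=\frac12\sum_{(x,y)}(\Gamma(x,x)+\Gamma(y,y))$. Over at most $n$ orthonormal vectors $w$, the sum of $|\Gamma(w,w)|$ is at most $\sqrt n|\Gamma|$. Each $x_i$ occurs fewer than $n$ times, and the $y$'s form fewer than $n$ orthonormal families. ∎

We also use the identity behind the formula for Christoffel symbols. If $G_{ijk}=G_{jik}$ and $Y_{ijk}=G_{ijk}+G_{kji}$, then
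$$2G_{ijk}=Y_{ijk}+Y_{jik}-Y_{ikj},\qquad\text{so}\qquad |G|\le\tfrac32|Y| .\tag{8}$$

**Remark 1** (A sharp curvature inequality). Apply Lemma 2 to the second fundamental form of an $m$-dimensional submanifold of the unit sphere $\mathbb S^{2m-n}$. By the Gauss equation, the curvature operator has $N$ diagonal entries of size at least $1$ in a suitable orthonormal basis. Hence $\sum\mathrm{Rm}_{ijkl}^2\ge2n(n-1)$ at every point. Products of an $n$-sphere with $m-n$ shrinking circles show that the constant is optimal.

### A.2 Proof of Proposition 1

We may take $H_c=I$. For small $c_0$, we have $\kappa=(1+O(m\omega^2))\,\omega$, $\kappa^2\le2\omega^2$ and $\kappa\sqrt n\le1$. The last inequality validates the readout.

*Gain and radius.* By independence, $J$ is block diagonal. Each circle contributes a column of norm $\sqrt e\,\omega\,\mathbb E[z_j\sin z_j]=\omega$.

For the first block, put $r=\kappa|z'|$. Gaussian integration by parts and rotational symmetry show that its columns are orthogonal, with common norm
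$$\rho\kappa\,\mathbb E\,\frac{\cos r+(n-1)\operatorname{sinc}r}{n}\ \ge\ \rho\kappa\Big(1-\frac{n\kappa^2}2\Big)\ \ge\ \omega .$$
Moreover, $\mathbb E|f_c-e_0|^2=2-2\rho\,\mathbb E\cos r\le Cm\omega^2$.

*Pointwise error.* The circles are exactly equivariant, so only the first block contributes. Differentiating $u\mapsto\exp(-u\gamma A(\tau))\,g(x+u\tau)$ and applying Cauchy–Schwarz gives
$$|g(x+\tau)-\exp(\gamma A(\tau))g(x)|^2\le\int_0^1|dg_y\tau-\gamma A(\tau)g(y)|^2\,du,\qquad y=x+u\tau .$$
Now let $r=|y|$, write $\tau=\tau_\parallel\,y/r+\tau_\perp$, and let $\mathbf e=-\sin r\,e_0+\cos r\;y/r$. Then
$$dg_y\tau=\tau_\parallel\mathbf e+\operatorname{sinc}r\;\tau_\perp,\qquad A(\tau)g(y)=\tau_\parallel\mathbf e+\cos r\;\tau_\perp .$$
The integrand is thus $(\gamma-1)^2\tau_\parallel^2+\phi(r^2)^2|\tau_\perp|^2$, where $\phi(r^2)=\operatorname{sinc}r-\gamma\cos r$.

The choice of $\gamma$ gives $\phi((n-1)\kappa^2)=0$ and $\gamma-1=(1+O(n\kappa^2))(n-1)\kappa^2/3$. For every $r$,
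$$|\phi'(r^2)|=\frac14\Big|\int_0^1(2\gamma-1+s^2)\cos(rs)\,ds\Big|\le\frac13+\frac{\gamma-1}2 .$$
Take $x=\kappa z'$ and $\tau=\kappa t'$, and put $w=z'+ut'$. The integrand is at most $(1+Cn\kappa^2)\kappa^6Z/9$, where
$$Z=(n-1)^2(t'_\parallel)^2+(|w|^2-n+1)^2|t'_\perp|^2 .$$

*Expectation.* Put $v=1+u^2\sigma^2$. Then $w\sim\mathcal N(0,vI_n)$ and $t'=(u\sigma^2/v)w+t''$, where $t''\sim\mathcal N(0,(\sigma^2/v)I_n)$ is independent of $w$. Therefore $\mathbb E(t'_\parallel)^2\le\sigma^2(1+n\sigma^2)$, and
$$\mathbb E\big[(|w|^2-n+1)^2|t'_\perp|^2\big]=\frac{(n-1)\sigma^2}{v}\big[2nv^2+(1+nu^2\sigma^2)^2\big].$$
Since $\sigma\le1$,
$$\mathbb EZ\le(n-1)\sigma^2\big[3n+(2n^2+3n)\sigma^2\big]\le3n(n-1)\sigma^2(1+2n\sigma^2).$$
Using $\rho\le1$ and dividing by $\sigma^2\omega^2$ completes the proof. ∎

### A.3 Proof of Proposition 2

Put $\eta=\omega\sqrt{n\log(e/\omega)}$. By enlarging $C$, we may assume that $\eta$ is below a small absolute constant. We may also assume
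$$\varepsilon\le n\omega^3\le\eta^2\omega,\tag{9}$$
since otherwise $\mathcal L\ge n^2\omega^4$.

*Step 1: Normalization and averaged errors.* The matrix $S=\omega(J^\top J)^{-1/2}$ has operator norm at most $1$. In this proof, the subscript $i$ and the symbol $\partial_i$ denote differentiation along $Se_i$. Then $\langle J_i,J_j\rangle=\omega^2I_{ij}$. Contracting indices with $S$ does not increase norms, so (5) and (6) remain valid.

Let $\xi_j=\langle Se_j,t\rangle/\sigma^2$. For smooth $h$ that is bounded together with its derivatives, Gaussian integration by parts gives
$$\mathbb E\,\partial_jh(t)=\mathbb E[\xi_jh(t)].\tag{10}$$
Define $V_\alpha=\mathbb ED_\alpha$ and $U_{j;\alpha}=\mathbb E[\xi_jD_\alpha]$. By (5), Jensen's inequality and Bessel's inequality in $t$, for each of the three orders of $\alpha$,
$$|(V_\alpha)_\alpha|\le\sqrt2\,\varepsilon,\qquad|(U_{j;\alpha})_{j,\alpha}|\le\sqrt2\,\varepsilon .\tag{11}$$

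For any fixed orders of $\alpha$ and $\alpha'$, we claim that the terms quadratic in $D$ satisfy
$$\big|\big(\mathbb E\langle D_\alpha,D_{\alpha'}\rangle\big)\big|+\big|\big(\mathbb E[\xi_j\langle D_\alpha,D_{\alpha'}\rangle]\big)\big|\lesssim\eta^2\omega\varepsilon .\tag{12}$$
The first tensor has norm at most $2\sigma^2\varepsilon^2$, and (9) applies.

Pair the second tensor with a unit tensor $\Theta$. The result is at most $2\sigma^{-1}\mathbb E[X\delta^2]$, where $X=|\sum_j\sigma\xi_j\Theta_{j\cdot\cdot}|$. Here $X$ is the norm of a centered Gaussian vector and $\mathbb EX^2\le1$, so $\|X\|_p\le\sqrt p$ for $p\ge2$. Choose $p=2\log(e/\omega)$. Hölder's inequality, $\delta\le2$ and (9) give
$$\sigma^{-1}\mathbb E[X\delta^2]\le\sigma^{-1}\sqrt p\;4^{1/p}(\sigma\varepsilon)^{2-2/p}\lesssim\sqrt p\;\varepsilon\,(n\omega^3)^{1-2/p}\lesssim\sqrt p\;n\omega^3\varepsilon .$$
The last step uses $\omega^{-6/p}\le e^3$. This proves (12).

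Below, $O(\cdot)$ in a tensor equation refers to the norm of the whole tensor. We have no useful upper bound on $B$, so we keep every term that contains it.

*Step 2: Tangential and radial parts of $B$.* Put $J'_i=J_i+V_i$ and $a'=a+V_\emptyset$. Since $a'=\mathbb E[R(t)^\top F(t)]$, we have $|a'|\le1$. By (9) and (11), the matrix $J'$ has least singular value at least $\omega/2$. Let $P$ be the orthogonal projection onto its range.

Apply (10) to $h=\langle F_i,F_k\rangle$ and expand both sides by (6). Using $\mathbb E\xi_j=0$ and (12),
$$\langle B_{ij},J'_k\rangle+\langle B_{kj},J'_i\rangle=\langle U_{j;i}-V_{ij},J_k\rangle+\langle J_i,U_{j;k}-V_{kj}\rangle+O(\eta^2\omega\varepsilon).$$
The vectors $J_i/\omega$ are orthonormal, so the right side is $O(\omega\varepsilon)$. By (8), the tensor $\langle B_{ij},J'_k\rangle$ is also $O(\omega\varepsilon)$. Hence
$$|PB|\lesssim\varepsilon .\tag{13}$$

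The same computation for $h=\langle F,F_i\rangle$ gives
$$\omega^2I_{ij}+\langle a',B_{ij}\rangle=\langle U_{j;\emptyset}-V_j,J_i\rangle+\langle a,U_{j;i}-V_{ij}\rangle-\langle J_j,V_i\rangle+O(\eta^2\omega\varepsilon)=O(\varepsilon).\tag{14}$$

*Step 3: Curvature is large.* Define the symmetric forms
$$W_{ij}=\tfrac12(U_{j;i}+U_{i;j}),\qquad\Delta_{ij}=V_{ij}-\tfrac12W_{ij},\qquad\beta=B+\Delta .$$
Then $|\Delta|\lesssim\varepsilon$ and $|P\beta|\lesssim\varepsilon$.

Since $d>m$, there are a unit vector $\nu\perp\operatorname{range}J'$ and $\lambda\in[0,1]$ with $(I-P)a'=\lambda\nu$. Decompose orthogonally
$$\beta=P\beta+b\,\nu+\beta^\circ ,$$
where $b$ is a scalar form. The form $\beta^\circ$ takes values in a space of dimension $d-m-1=m-n$. Apply Lemma 2 to $\beta^\circ$, and use the resulting pairs to define $T$ and $\mathcal K$. By (7), $\mathcal K(\beta^\circ,\beta^\circ)\ge0$.

By (14), $\lambda b=\langle a',(I-P)\beta\rangle=-\omega^2I+\Gamma$ with $|\Gamma|\lesssim\varepsilon$. Lemma 3, (9) and $N\ge n^2/4$ yield
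$$\lambda^2\mathcal K(b,b)\ge N\omega^4-Cn^{3/2}\omega^2\varepsilon-Cn\varepsilon^2\ge(1-C\eta)N\omega^4>0 .$$
Because $\lambda\le1$, the same lower bound holds for $\mathcal K(b,b)$. Also $|\mathcal K(P\beta,P\beta)|\lesssim n\varepsilon^2\lesssim\eta^2N\omega^4$. Adding the three orthogonal parts,
$$\mathcal K(\beta,\beta)\ge(1-C\eta)N\omega^4 .\tag{15}$$

*Step 4: The loss bounds the curvature.* By Lemma 3(2), third derivatives cancel, and
$$\sum T_{ijkl}\langle F_{ij},F_{kl}\rangle=\sum T_{ijkl}\,\partial_j\langle F_i,F_{kl}\rangle .$$
Take expectations and apply (10), (6) and (12). Writing $V=(V_{ij})$,
$$\mathcal K(B,B)+2\mathcal K(B,V)=\mathcal K(B,W)+\sum T_{ijkl}\langle J_i,U_{j;kl}\rangle+O(|T|\eta^2\omega\varepsilon).$$
The form $\Delta$ was chosen to complete the square:
$$\mathcal K(B,B)+2\mathcal K(B,V)-\mathcal K(B,W)=\mathcal K(\beta,\beta)-\mathcal K(\Delta,\Delta).$$
We have $|\mathcal K(\Delta,\Delta)|\lesssim|T|\varepsilon^2\le|T|\eta^2\omega\varepsilon$. By (11), the tensor $\langle J_i,U_{j;kl}\rangle$ has norm at most $\sqrt2\,\omega\varepsilon$. Therefore
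$$\mathcal K(\beta,\beta)\le\sqrt{3N/4}\,\big(\sqrt2+C\eta^2\big)\,\omega\varepsilon .\tag{16}$$

Comparing (15) with (16) gives $\varepsilon^2\ge(1-C\eta)\tfrac23N\omega^6$. Since $\mathcal L=\varepsilon^2/\omega^2$ and $2N=n(n-1)$, the proposition follows. ∎

**Remark 2** (Other latent laws). The order $\omega^4$ of the lower bound does not depend on Gaussianity. Suppose that $(z,t)$ has a density bounded below on a product of two balls. Choose smooth probability densities $\chi,\chi'$ compactly supported in them. Set $F(t)=\int f(z+t)\chi(z)\,dz$, measure the gain by its Jacobian at $0$, and define $\delta^2$ by integration over the first ball.

In Step 1, replace $\mathbb E[\,\cdot\,]$ by $\int(\cdot)\chi'$ and $\mathbb E[\xi_j\,\cdot\,]$ by $-\int(\cdot)\partial_j\chi'$. Then (10) still holds. Cauchy–Schwarz gives (5), (11) and (12), with constants depending on $m$, $\sigma$, $\chi$, $\chi'$ and the law. Steps 2–4 use nothing else about the law, so $\mathcal L\gtrsim\omega^4$ for small $\omega$.

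### A.4 Proof of Proposition 3

Constants may now depend on $m,\sigma,K$ and the centers.

**Upper bounds.** Split an orthonormal basis of $\mathbb R^d$ into vectors $e_0,\dots,e_n$ and $m-n$ coordinate planes. Let $A_j=e_je_0^\top-e_0e_j^\top$ for $1\le j\le n$, and let $A_{n+1},\dots,A_m$ generate the rotations of the planes.

Choose the basis so that every center has a nonzero component along $e_0$ and in each plane. A generic basis does this. If $q\le d-n$, first take $e_1,\dots,e_n$ orthogonal to all centers, and then choose the remaining vectors generically. In either case, $A_1r_c,\dots,A_mr_c$ are linearly independent for each $c$.

With $A(z)=\sum_jz_jA_j$, define
$$f_c(z)=\exp(\kappa A(z))\,r_c,\qquad R(t)=\exp(\kappa A(t)).$$
The columns of the gain matrix of $f_c$ are $\kappa A_jr_c+O(\kappa^2)$. Taking $\kappa$ to be a large constant multiple of $\omega$ gives gain at least $\omega$. The radius condition then holds for all large $K$.

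Taylor's formula gives
$$f_c(z+t)-R(t)f_c(z)=\tfrac12\kappa^2[A(z),A(t)]\,r_c+O\big(\kappa^3(|z|+|t|)^3\big).$$
The remainder bound is global, because exponentials of skew matrices are orthogonal. The loss is therefore always $O(\omega^2)$.

The only nonzero commutators are $[A_i,A_j]=e_je_i^\top-e_ie_j^\top$ for distinct $i,j\le n$. When $q\le d-n$, they annihilate every center, and the loss is $O(\omega^4)$. When $n=1$, all generators commute, and the loss is zero.

**Lower bounds.** For $n\ge2$, Proposition 2 gives a lower bound of order $\omega^4$. It remains to obtain order $\omega^2$ when $q>d-n$.

Let $F^c$ and $\delta_c$ be the functions of Section A.1 for cluster $c$. Put $\delta^2=\sum_c\delta_c^2$ and $\varepsilon^2=\sigma^{-2}\mathbb E\delta^2$. We must show that $\varepsilon\gtrsim\omega^2$, and may assume $\varepsilon\le\omega^2$. By the radius condition and Bessel's inequality, $F^c(0)=r_c+O(\omega)$, and the first and second derivatives of $F^c$ at $0$ are $O(\omega)$.

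Call a function a *jet* if it is a linear combination, with constant $O(1)$ coefficients, of the $F^c$ and their first and second derivatives. A jet may combine different clusters.

**Lemma 4.** *Suppose that $h_0=\partial_uh_1-\partial_vh_2$ with $|u|,|v|\le1$. Suppose that each $h_i$ is a signed sum of at most two inner products of jets, and that these jets have norm at most $M$ at $t=0$. Then $|h_0(0)|\lesssim\varepsilon(M+\varepsilon)$.*

*Proof.* The head is shared, so (5) gives $|R(t)^\top\Phi(t)-\Phi(0)|\lesssim\delta(t)$ for every jet $\Phi$. Hence $|h_i(t)-h_i(0)|\lesssim M\delta(t)+\delta(t)^2$.

Fix a smooth probability density $\chi$ supported in the unit ball. Integration by parts gives
$$h_0(0)=\int\big(h_0(0)-h_0\big)\chi-\int\big(h_1-h_1(0)\big)\partial_u\chi+\int\big(h_2-h_2(0)\big)\partial_v\chi .$$
The density of $t$ is bounded below on that ball, so each integral is $O(M\varepsilon+\varepsilon^2)$. ∎

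Fix one cluster, and write $F,a,J,B$ for its data. Let $P$ project onto the range of $J$. Apply Lemma 4 with $h_2=0$, first to $h_1=\langle F_i,F_k\rangle$ and then to $h_1=\langle F,F_i\rangle$. Together with (8) and the gain condition, this gives
$$|PB|\lesssim\varepsilon,\qquad\langle a,B_{ij}\rangle=-\langle J_i,J_j\rangle+O(\varepsilon).\tag{17}$$

*Step 1: Choosing a plane.* Select $q$ linearly independent centers. For small $\omega$, the matrix of the corresponding vectors $F^c(0)$ has least singular value bounded below. The preimage of their span under $J$ has dimension at least
$$m-(d-q)\ge m-n+1=d-m .$$
Choose a subspace $X'$ of this preimage with dimension $d-m$. Since $n\ge2$, it lies in a subspace $X\subseteq\mathbb R^m$ of dimension $d-m+1$.

On the complexification of $X$, the equation $(I-P)B(w,w)=0$ consists of $d-m$ homogeneous quadratic equations in $d-m+1$ unknowns. It therefore has a nonzero solution $w=u+\mathrm iv$. Since $X'$ is a hyperplane in $X$, we can multiply $w$ by a complex scalar to arrange that $u\in X'$ and $|u|^2+|v|^2=1$.

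Put $b=|B_{uu}|$. The first part of (17) gives
$$B_{vv}=B_{uu}+O(\varepsilon),\qquad B_{uv}=O(\varepsilon).$$
The second part gives $|B_{uu}+B_{vv}|\ge|Ju|^2+|Jv|^2-O(\varepsilon)\ge\omega^2-O(\varepsilon)$. Consequently,
$$\omega^2\lesssim b+\varepsilon,\qquad\langle B_{uu},B_{vv}\rangle-|B_{uv}|^2\ge b^2-C\varepsilon(b+\varepsilon).\tag{18}$$

*Step 2: The plane is almost flat.* Since $u\in X'$, we can write $Ju=\sum_c\alpha_cF^c(0)$ with $\alpha_c=O(\omega)$. The jet $\Phi=F_u-\sum_c\alpha_cF^c$ vanishes at $0$. Consider the identities
$$\langle\Phi_u,F_{vv}\rangle-\langle\Phi_v,F_{uv}\rangle=\partial_u\langle\Phi,F_{vv}\rangle-\partial_v\langle\Phi,F_{uv}\rangle,$$
$$\langle F^c_u,F_{vv}\rangle-\langle F^c_v,F_{uv}\rangle=\partial_v\langle F^c_u,F_v\rangle-\partial_u\langle F^c_v,F_v\rangle .$$
At $0$, the jets in the first identity have norm $O(b+\varepsilon+\omega^2)=O(b+\varepsilon)$. Those in the second have norm $O(\omega)$. By Lemma 4, the two left sides at $0$ are $O(\varepsilon(b+\varepsilon))$ and $O(\omega\varepsilon)$, respectively.

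Multiply the second identity by $\alpha_c$, sum over $c$, and add the first. This yields
$$\langle B_{uu},B_{vv}\rangle-|B_{uv}|^2\lesssim\varepsilon(b+\varepsilon)+\omega^2\varepsilon\lesssim\varepsilon(b+\varepsilon).$$
With (18), we obtain $b^2\lesssim\varepsilon(b+\varepsilon)$. Hence $b\lesssim\varepsilon$, and so $\omega^2\lesssim\varepsilon$. The average loss equals $\varepsilon^2/(|\mathcal C|\omega^2)$, which is therefore at least a constant multiple of $\omega^2$. ∎

Intuition: a shared head transports the centers of the other clusters along with the cluster under study. A tangent direction in the span of those centers is then forced to carry almost no curvature. When $q>d-n$, there are so many such directions that one of them lies in a plane that the sphere forces to be curved.
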